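# SHARP RELAXATION BOUNDS FOR A HYBRID STEEPEST-DESCENT METHOD WITH VARYING EQUILIBRIUM RESOLVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit method of Ceng and Wen for triple hierarchical variational inequalities composes an equilibrium resolvent $Q_{r_n}$ with a relaxed gradient-projection step. We ask how large a constant step size $\lambda=h/L$ and a constant relaxation factor $\omega$ can be. Averaged mapping theory gives $h<2(2-\omega)$. We show that the true threshold can be larger and depends on how the resolvent changes between iterations. If $\{r_n\}$ is only bounded away from zero and $1.7\le\omega<2$, the threshold is $h=4(2-\omega)/(1+(\omega-1)^2)$. We also determine it when consecutive $r_n$ differ by a factor of at most $R>1$, for $\omega$ in an explicit interval ending at $2$. For the class of finite families of equilibrium problems, visited cyclically, the threshold is $\omega=8/(4+h)$ if $h\le4-2\sqrt2$, and $\omega=8/(4+h^2)$ if $2\le h<4$. Below these thresholds the method converges strongly, under an error bound and control conditions weaker than those of Ceng and Wen. Above them it fails in dimension at most three.

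*Mathematics Subject Classification*: 49J40, 47J25, 47H09, 65K05.

*Key words and phrases*: Triple hierarchical variational inequality, Mixed equilibrium problem, Gradient-projection algorithm, Over-relaxation, Counterexample.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. The function $f:H\to\mathbf R$ is convex and has an $L$-Lipschitzian gradient, $L>0$. Its set of minimizers over $C$ is $\Gamma$. Given $\Theta:C\times C\to\mathbf R$ and $\varphi:C\to\mathbf R$, the associated mixed equilibrium problem has the solution set
$$\mathrm{MEP}(\Theta,\varphi)=\{x\in C:\Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\ \forall y\in C\}.$$
We allow $N\ge1$ such problems and put $\Omega=\Gamma\cap\bigcap_{i=1}^N\mathrm{MEP}(\Theta_i,\varphi_i)$.

Three further mappings act on $H$: a nonexpansive $S$, a $\rho$-contraction $V$, and a $\kappa$-Lipschitzian, $\eta$-strongly monotone $F$. Fix $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

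**THVI.** Find $x^*\in\Xi$ such that
$$\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Xi,\tag{1.1}$$
where $\Xi=\{z\in\Omega:\langle(\mu F-\gamma S)z,p-z\rangle\ge0,\ \forall p\in\Omega\}$.

For $\lambda,\omega>0$ put
$$T=(1-\omega)I+\omega P_C(I-\lambda\nabla f),\qquad h=\lambda L,\qquad q=\omega-1.$$
Let $Q^i_r$ be the resolvent of $(\Theta_i,\varphi_i)$ and let $i_n=1+(n\bmod N)$. We study the scheme
$$x_{n+1}=s_n\gamma\big(t_nVx_n+(1-t_n)Sx_n\big)+(I-s_n\mu F)\,TQ^{i_n}_{r_n}x_n.\tag{1.2}$$

Ceng and Wen [1], building on [2, 3], introduced (1.2) with $N=1$, $\omega=4/(2+h)$ and $h=h_n\to2$. They proved that bounded iterates converge strongly if an error bound holds and the control sequences satisfy several conditions, including $|r_n-r_{n-1}|=o(s_n^2t_n)$. Their argument needs $T$ to be nonexpansive. The optimal averagedness constants [4–8] guarantee this for $h\le2(2-\omega)$, and no further.

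In this paper we determine, on explicit parameter ranges, how far beyond this line constant parameters can be taken. For $1<R\le\infty$ and $1<\omega<2$ define
$$\sigma=\frac{2R}{1+R^2}\quad(\sigma=0\text{ if }R=\infty),\qquad B=\frac{1-q^2}{1-2\sigma q+q^2},$$
$$h_R(\omega)=2(2-\omega)(1+B)=\frac{4(1-q)(1-\sigma q)}{1-2\sigma q+q^2}.\tag{1.3}$$
We consider three regimes.

- **(P1)** $N=1$, $\;1/R\le r_{n+1}/r_n\le R$ for all $n$, $\;0<2-\omega\le\frac3{10}(1-\sigma)$, and $h<h_R(\omega)$.
- **(P2)** $h\le4-2\sqrt2$ and $\omega<8/(4+h)$.
- **(P3)** $2\le h<4$ and $\omega<8/(4+h^2)$.

In (P2) and (P3), neither $N$ nor the ratios $r_{n+1}/r_n$ are restricted. Theorem 3.1 gives strong convergence in each regime, assuming an error bound, $\inf r_n>0$ and conditions on $s_n,t_n$. Theorem 3.2 shows that convergence fails as soon as the last inequality of a regime is strictly reversed.

## 2. Preliminaries

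As in [1], each $\varphi=\varphi_i$ is convex and lower semicontinuous, and each $\Theta=\Theta_i$ satisfies:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous;
- (A5) $\Theta(\cdot,y)$ is weakly upper semicontinuous.

We also require either that $C$ be bounded, or that for all $x\in H$, $r>0$ some $y\in C$ make the left side of (2.1) negative for all $z\in C$ outside a bounded set. Such pairs $(\Theta,\varphi)$ are called *admissible*.

**Lemma 2.1.** (see [9] and [1, Lemma 2.2]). *For an admissible pair, $x\in H$ and $r>0$, exactly one point $z=Q_rx\in C$ satisfies*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.\tag{2.1}$$
*The mapping $Q_r$ is firmly nonexpansive, and $\mathrm{Fix}(Q_r)=\mathrm{MEP}(\Theta,\varphi)$ is closed and convex.*

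**Lemma 2.2.** *For $x,x'\in H$ and $r,r'>0$,*
$$\Big\langle\frac{x-Q_rx}{r}-\frac{x'-Q_{r'}x'}{r'},\,Q_rx-Q_{r'}x'\Big\rangle\ge0,\tag{2.2}$$
$$\|x-Q_{r'}x\|\le\max\{1,r'/r\}\,\|x-Q_rx\|.\tag{2.3}$$
*Inequality (2.3) also holds with $P_C(x-r\nabla f(x))$ in place of $Q_rx$, and likewise for $r'$.*

*Proof.* Adding two instances of (2.1) and using (A2) gives (2.2). For $x'=x$, the numbers $d=\|x-Q_rx\|$ and $d'=\|x-Q_{r'}x\|$ therefore satisfy $(d'-d)(d'/r'-d/r)\le0$, which gives (2.3). For the last assertion, apply the same argument to $\Theta=0$ and $\varphi=\langle\nabla f(x),\cdot\rangle$. ∎

**Lemma 2.3.** (see [10]). *Suppose that $a_k\ge0$ and $a_{k+1}\le(1-\gamma_k)a_k+\gamma_kb_k$, where $\gamma_k\in[0,1]$, $\sum\gamma_k=\infty$ and $\limsup b_k\le0$. Then $a_k\to0$.*

We also use the following standard facts (see [11]): the $1/L$-inverse strong monotonicity of $\nabla f$, the descent lemma, the demiclosedness principle, the lemmas of Minty and Opial, and Kirszbraun's extension theorem for nonexpansive mappings.

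The next lemma will make our examples insensitive to the terms of (1.2) that contain $s_n$.

**Lemma 2.4.** *Let $C\subset\mathbf R^d$ be compact and convex, and let $y_0=0,y_1,\dots,y_k$ be distinct points of $C$. Let $v_0=0,v_1,\dots,v_k$ satisfy $\langle v_i-v_j,y_i-y_j\rangle>0$ for $i\ne j$. Then there are an admissible pair and $\varepsilon_0>0$ such that $0\in\mathrm{MEP}(\Theta,\varphi)$ and*
$$Q_rx=y_i\quad\text{whenever}\quad\|x-y_i-rv_i\|\le r\varepsilon_0.$$

*Proof.* Put
$$\varphi=\varepsilon_0\sum_j\|\cdot-y_j\|,\qquad v_i'=v_i-\varepsilon_0\sum_{j\ne i}\frac{y_i-y_j}{\|y_i-y_j\|}.$$
For small $\varepsilon_0$, the $v_i'$ satisfy the same strict inequalities as the $v_i$. Hence $y_i\mapsto y_i-cv_i'$ is nonexpansive for small $c>0$, and it extends to a nonexpansive mapping $U$ of $\mathbf R^d$. The mapping $A=(I-U)/c$ is monotone and continuous, so $\Theta(x,y)=\langle Ax,y-x\rangle$ satisfies (A1)–(A5). The set $Ay_i+\partial\varphi(y_i)$ is the closed ball with center $v_i$ and radius $\varepsilon_0$. If $(x-y_i)/r$ lies in this ball, then $z=y_i$ satisfies (2.1). In particular, $Q_r0=0$. ∎

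## 3. Main Results

For $x\in C$ put
$$\mathrm{res}(x)=\|x-P_C(x-\lambda\nabla f(x))\|+\sum_{i=1}^N\|x-Q_1^ix\|.$$
We use two conditions.

- **(C1)** $s_n,t_n\in(0,1)$, $\;t_n\to0$, $\;s_n/t_n\to0$, $\;\sum s_nt_n=\infty$, and $|t_n-t_{n-1}|=o(s_nt_n)$.
- **(C2)** There is $K_0$ such that $d(x,\Omega)\le K_0\,\mathrm{res}(x)$ for all $x\in C$.

The hypotheses of [1, Theorem 3.2] imply (C1). For its last part, use
$$s_n|t_n-t_{n-1}|\le|s_nt_n-s_{n-1}t_{n-1}|+|s_n-s_{n-1}|.$$
By Lemma 2.2, (C2) follows from the error bound assumed there, which reads
$$\|x-P_C(x-\tfrac2L\nabla f(x))\|\ge\bar k\,d(x,\Omega),\quad\forall x\in C,\tag{3.1}$$
for some $\bar k>0$.

**Theorem 3.1.** *Assume that $\inf r_n>0$ and that one of* (P1)–(P3) *holds. Let $\{x_n\}$ be generated by (1.2) from any $x_0\in H$.*

(a) *If $\Xi\neq\emptyset$ and* (C1), (C2) *hold, then $\{x_n\}$ converges in norm to the unique solution of (1.1).*

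(b) *If $\Omega\ne\emptyset$ and $s_n\equiv0$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

The proof rests on an energy inequality. We write
$$u_n=Q^{i_n}_{r_n}x_n,\qquad z_n=P_C(u_n-\lambda\nabla f(u_n)),\qquad g_n=u_n-z_n,$$
$$w_n=Tu_n-u_{n+1},\qquad\delta_n=x_{n+1}-Tu_n,\qquad e_n=x_n-u_n.$$
Then $e_{n+1}=w_n+\delta_n$, and
$$m_n:=u_n-u_{n+1}=\omega g_n+w_n,\qquad v_n:=u_{n+1}-z_n=-qg_n-w_n.$$

**Proposition 3.1.** *Assume that $\Omega\ne\emptyset$ and that one of* (P1)–(P3) *holds. There are constants $c,K>0$ and numbers $W_n\ge0$ such that, for every $p\in\Omega$ and $n\ge1$,*
$$\begin{aligned}\|u_{n+1}-p\|^2+W_{n+1}\le{}&\|u_n-p\|^2+W_n-cD_n+2\langle\delta_n,u_{n+1}-p\rangle\\&+K(\|\delta_{n-1}\|^2+\|\delta_n\|^2),\end{aligned}\tag{3.2}$$
*where $D_n=\|g_n\|^2+\|w_n\|^2+W_{n+1}$.*

*Proof.* **Step 1. Two basic inequalities.** Put $\beta=h/2$ and
$$a_n=\lambda(\nabla f(u_n)-\nabla f(p)),\qquad G_n=\lambda\langle\nabla f(p),z_n-p\rangle\ge0,$$
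$$J_n=\langle a_n,u_n-p\rangle-\|a_n\|^2/h\ge0.$$
For $p,p'\in\Gamma$, optimality and inverse strong monotonicity give $\nabla f(p)=\nabla f(p')$ and $\langle\nabla f(p),p'-p\rangle=0$. Thus $a_n$ and $G_n$ do not depend on $p$. The projection inequality for $z_n$, tested at $p$ and at $z_{n-1}$, gives
$$\langle g_n-a_n,z_n-p\rangle\ge G_n,\qquad\langle g_n-a_n,z_n-z_{n-1}\rangle\ge G_n-G_{n-1}.\tag{3.3}$$

Let $\Delta_n=\|u_{n+1}-p\|^2-\|u_n-p\|^2-2\langle\delta_n,u_{n+1}-p\rangle$. By (2.2), $\langle e_{n+1},u_{n+1}-p\rangle\ge0$. Squaring both sides of $u_{n+1}-p+w_n=u_n-p-\omega g_n$ therefore gives
$$\Delta_n\le\omega^2\|g_n\|^2-\|w_n\|^2-2\omega\langle g_n,u_n-p\rangle.$$
By the first inequality in (3.3),
$$\Delta_n\le\omega^2\|g_n\|^2-\|w_n\|^2-2\omega\Big(J_n+G_n+\frac{\|a_n\|^2}h+\|g_n\|^2-\langle a_n,g_n\rangle\Big).\tag{3.4}$$
With $\nu=\omega\beta-(1-q^2)$, this implies
$$\Delta_n+2\omega G_n\le\nu\|g_n\|^2-\|w_n\|^2-\frac\omega\beta\|a_n-\beta g_n\|^2.\tag{3.5}$$

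Suppose now that $\beta<1$, as is the case in (P1) and (P2), and put $\Lambda=\omega(1-\beta)^2/\beta$. We have $z_n-z_{n-1}=v_{n-1}-g_n$ and $g_n-a_n=(1-\beta)g_n-(a_n-\beta g_n)$. Multiply the second inequality in (3.3) by $2k/(1-\beta)$, combine it with (3.5), and maximize over the vector $a_n-\beta g_n$. For every $k\ge0$ we get
$$\begin{aligned}&\Delta_n+2\omega G_n+\frac{2k}{1-\beta}(G_n-G_{n-1})\\&\qquad\le\nu\|g_n\|^2-\|w_n\|^2+2k\langle g_n,v_{n-1}-g_n\rangle+\frac{k^2}\Lambda\|v_{n-1}-g_n\|^2.\end{aligned}\tag{3.6}$$

**Step 2. The regime (P1).** Put $\theta=1/R\in[0,1)$. Since $N=1$, (2.2) gives
$$\langle e_{n+1},m_n\rangle\le\frac{r_{n+1}}{r_n}\langle e_n,m_n\rangle.$$
Let $(\xi,\zeta)=(1,\theta)$ if $\langle e_n,m_n\rangle<0$, and $(\xi,\zeta)=(\theta,1)$ otherwise. In both cases
$$\langle\zeta e_n-\xi e_{n+1},m_n\rangle\ge0,\qquad\frac{2\xi\zeta}{\xi^2+\zeta^2}=\sigma.\tag{3.7}$$
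We shall give (3.6) and (3.7) the weights
$$k=B\Big(2-\frac{(1-q^2)\xi}{\xi-q\zeta}\Big),\qquad\ell=\frac{qB(\xi+\zeta)}{\omega(\xi^2+\zeta^2)}.$$

We first bound these constants. From $1-q\le0.3(1-\sigma)$ we have $q\ge0.7$ and
$$B=\frac{1-q^2}{(1-q)^2+2q(1-\sigma)}\le\frac{3(1+q)}{3+17q}<0.35.$$
Hence $\beta<(1-q)(1+B)<0.405$, $\;\omega(1-\beta)>1$ and $\Lambda>1.45$. Since $1-\sigma\le(1-\theta)^2$, we also have $1-q^2\le0.6(1-\theta)^2$ and $q-\theta\ge0.7(1-\theta)$. In particular $\xi\ne q\zeta$, and
$$\frac{1-q^2}{1-q\theta}\le0.6,\qquad\frac{(1-q^2)\theta}{q-\theta}\le\frac67\,\theta(1-\theta)<\frac14.$$
Using also $q/\omega\le1/2$ and $(1+\theta)/(1+\theta^2)\le5/4$, we obtain
$$0<k\le\tfrac94B<\omega(1-\beta),\qquad k^2/\Lambda\le\tfrac54B,\qquad0<\ell\le\tfrac58B.\tag{3.8}$$

We claim that the following quadratic form on $\mathbf R^4$ is negative semidefinite:
$$\begin{aligned}\mathcal Q(v,y,g,w)={}&(1-q^2)Bg^2+2kg(v-g)+\frac{k^2}\Lambda(v-g)^2+2\ell(\zeta y-\xi w)(\omega g+w)\\&-\frac12w^2+\frac B2(2qg+w)^2-\frac12y^2-\frac B2(2v+y)^2.\end{aligned}$$
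Consider the point
$$v=g=\xi-q\zeta,\qquad y=-(1-q^2)\xi,\qquad w=-(1-q^2)\zeta.\tag{3.9}$$
At this point $\zeta y=\xi w$ and $\omega g+w=\omega(\xi-\zeta)$. Moreover,
$$2v+y=(1+q^2)\xi-2q\zeta,\qquad2qg+w=2q\xi-(1+q^2)\zeta,\qquad kg=B(2v+y),$$
$$\ell\zeta(\omega g+w)=qB(\sigma\xi-\zeta),\qquad\ell\xi(\omega g+w)=qB(\xi-\sigma\zeta).$$
The partial derivatives at (3.9) are therefore
$$\begin{aligned}\partial_v\mathcal Q&=2kg-2B(2v+y)=0,\\ \partial_g\mathcal Q&=2B\big[(1-q^2)g-(2v+y)+q(2qg+w)\big]=0,\\ \partial_y\mathcal Q&=\xi\big[1-q^2-B(1-2\sigma q+q^2)\big]=0,\\ \partial_w\mathcal Q&=\zeta\big[1-q^2-B(1-2\sigma q+q^2)\big]=0.\end{aligned}$$
So (3.9) lies in the kernel of $\mathcal Q$. Its $g$-coordinate is nonzero, and it suffices to prove the claim for $g=0$. By (3.8),
$$\begin{aligned}\mathcal Q(v,y,0,w)&=-\Big(2B-\frac{k^2}\Lambda\Big)v^2-2Bvy-\frac{1+B}2y^2+2\ell\zeta yw-\Big(\frac{1-B}2+2\ell\xi\Big)w^2\\&\le\Big(\frac{4B}3+\frac{2\ell^2}{1-B}-\frac{1+B}2\Big)y^2\le0,\end{aligned}$$
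because $5B/6<0.3$ and $2\ell^2/(1-B)<0.15$. This proves the claim.

As $-\mathcal Q$ is a sum of squares of linear forms, $\mathcal Q\le0$ remains true for arguments in $H$, with products read as inner products. Put
$$\widetilde W_{n+1}=\tfrac12\|w_n\|^2+\tfrac B2\|2v_n+w_n\|^2+2\omega G_n.$$
This quantity does not depend on which alternative occurred in (3.7). Note that $2v_n+w_n=-(2qg_n+w_n)$. By (3.8), the left side of (3.6) is at least $\Delta_n+2\omega(G_n-G_{n-1})$. Also
$$c_0:=(1-q^2)B-\nu=\tfrac\omega2\big(h_R(\omega)-h\big)>0.$$
Using (3.6), then $\mathcal Q(v_{n-1},w_{n-1},g_n,w_n)\le0$, and finally (3.7), we find
$$\begin{aligned}\Delta_n+\widetilde W_{n+1}-\widetilde W_n&\le-c_0\|g_n\|^2-2\ell\langle\zeta w_{n-1}-\xi w_n,m_n\rangle\\&\le-c_0\|g_n\|^2+(\|\delta_{n-1}\|+\|\delta_n\|)\|m_n\|.\end{aligned}$$
Add $1-\varepsilon$ times this inequality to $\varepsilon$ times (3.5), and put $W_n=(1-\varepsilon)\widetilde W_n$. For small fixed $\varepsilon>0$, each of $\|g_n\|^2$, $\|w_n\|^2$ and $G_n$ has a negative coefficient on the right. Both $D_n$ and $\|m_n\|^2$ are bounded by a multiple of the sum of these three quantities. Young's inequality now gives (3.2).

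**Step 3. The regime (P2).** Take $k=\omega\beta/2$. Since $\beta\le2-\sqrt2$, we have $k\le\Lambda$, so the last two terms of (3.6) sum to at most $k(\|v_{n-1}\|^2-\|g_n\|^2)$. Put $W_{n+1}=k\|v_n\|^2+\frac{2k}{1-\beta}G_n$. As $\nu=2k-1+q^2$ and $w_n=-v_n-qg_n$, we obtain
$$\Delta_n+W_{n+1}-W_n\le-(1-k)(\|g_n\|^2+\|v_n\|^2)-2q\langle g_n,v_n\rangle-2\omega G_n.$$
This gives (3.2), because
$$1-k-|q|=\min\{2-\omega(1+h/4),\ \omega(1-h/4)\}>0.$$

**Step 4. The regime (P3).** Let $f_n=\lambda\big(f(u_n)-f(p)-\langle\nabla f(p),u_n-p\rangle\big)$, which does not depend on $p$. Convexity and the descent lemma give
$$0\le f_n\le J_n+\|a_n\|^2/h,\qquad f_{n+1}-f_n\le-\langle a_n,m_n\rangle+\beta\|m_n\|^2.\tag{3.10}$$
Put $W_n=\frac12\omega(h-2)f_n$. Substitute $w_n=m_n-\omega g_n$ in (3.4), use (3.10) and complete the squares:
$$\begin{aligned}\frac{\Delta_n+W_{n+1}-W_n}{2\omega}\le{}&-J_n-\Big\|g_n-\frac{a_n+m_n}2\Big\|^2-\frac{4-h}{4h}\|a_n-\beta m_n\|^2\\&-\Big(\frac1{2\omega}-\frac{4+h^2}{16}\Big)\|m_n\|^2.\end{aligned}$$
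The right side is at most a negative multiple of $J_n+\|g_n\|^2+\|a_n\|^2+\|m_n\|^2$. By (3.10), $D_n$ is bounded by a multiple of this sum. Thus (3.2) holds. ∎

*Proof of Theorem 3.1.* Below, $K'$ denotes constants that are independent of $n$ but may depend on $p$.

**Step 1. The residual, and part (b).** For $n>N$ put
$$\bar D_n=D_n+\|\delta_n\|^2,\qquad Y_n=\sum_{j=n-N}^n\bar D_j.$$
Every $i$ equals $i_j$ for some $j\in[n-N+1,n]$. For this $j$, (2.3) gives
$$\|u_n-Q_1^iu_n\|\le2\|u_n-x_j\|+\max\{1,1/r_j\}\|e_j\|.$$
Since $e_j=w_{j-1}+\delta_{j-1}$ and $x_j-u_n=e_j+m_j+\dots+m_{n-1}$, we get
$$\mathrm{res}(u_n)+\|e_n\|+\|m_n\|+\|w_n\|\le K'\sqrt{Y_n}.\tag{3.11}$$

If $s_n\equiv0$, then $\delta_n\equiv0$. By (3.2), $\sum D_n<\infty$, $W_n\to0$, and $\lim\|u_n-p\|$ exists for each $p\in\Omega$. By (3.11) and Lemma 2.2, the demiclosedness principle applies to the nonexpansive mappings $Q_1^i$ and $P_C(I-L^{-1}\nabla f)$. So all weak cluster points of $\{u_n\}$ lie in $\Omega$. Opial's lemma and $e_n\to0$ prove (b).

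**Step 2. A recursion.** From now on assume the hypotheses of (a). Put $\Phi=\mu F-\gamma S$, $\Psi=\mu F-\gamma V$ and $\Phi_n=(1-t_n)\Phi+t_n\Psi$. From $\eta\le\kappa$ we get $\gamma\le\mu\eta$. Hence $\Phi$ is monotone, and $\Psi$ is strongly monotone with constant $\bar\eta=\mu\eta-\gamma\rho>0$. Both are Lipschitzian. Thus $\Xi$ is closed and convex, and (1.1) has a unique solution $x^*$.

With $c,K$ from (3.2), define
$$U_n=W_n+K\|\delta_{n-1}\|^2+\frac c{N+1}\sum_{j=1}^N(N+1-j)\bar D_{n-j},\qquad E_n(p)=\|u_n-p\|^2+U_n.$$
Then $U_{n+1}\le K'Y_n$, and (3.2) becomes
$$E_{n+1}(p)\le E_n(p)-\frac c{N+1}Y_n+2\langle\delta_n,u_{n+1}-p\rangle+(2K+c)\|\delta_n\|^2.$$
By (1.2) and (3.11), $\|\delta_n+s_n\Phi_nu_{n+1}\|\le K's_n\sqrt{Y_n}$. Since $s_n\to0$, Young's inequality gives $c_1>0$ such that, for large $n$,
$$\begin{aligned}E_{n+1}(p)\le{}&E_n(p)-2c_1Y_n-2s_n\langle\Phi_nu_{n+1},u_{n+1}-p\rangle\\&+K's_n^2(1+\|u_{n+1}-p\|^2).\end{aligned}\tag{3.12}$$

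Write $E_n=E_n(x^*)$, $\alpha_n=s_nt_n$ and $\psi_n=\langle\Psi x^*,u_{n+1}-x^*\rangle$. Since $x^*\in\Xi$, (C2) and (3.11) give
$$\langle\Phi u_{n+1},u_{n+1}-x^*\rangle\ge\langle\Phi x^*,u_{n+1}-P_\Omega u_{n+1}\rangle\ge-K'\sqrt{Y_n}.$$
Also $\langle\Psi u_{n+1},u_{n+1}-x^*\rangle\ge\bar\eta\|u_{n+1}-x^*\|^2+\psi_n$. Insert these bounds in (3.12), and use Young's inequality, $s_n^2=o(\alpha_n)$ and $U_{n+1}\le K'Y_n$. For large $n$,
$$(1+\bar\eta\alpha_n)E_{n+1}\le E_n-c_1Y_n-2\alpha_n\psi_n+K's_n^2.\tag{3.13}$$
As $2|\psi_n|\le\frac12\bar\eta E_{n+1}+K'$, we have $(1+\frac12\bar\eta\alpha_n)E_{n+1}\le E_n+K'\alpha_n$. Therefore $\{E_n\}$ is bounded, and so are $\{u_n\}$, $\{\psi_n\}$ and each $\{E_n(p)\}$.

**Step 3. Block averages have their weak cluster points in $\Xi$.** By (C1),
$$\varepsilon_m:=\sup_{n\ge m}\Big(t_n+\frac{|\log(t_n/t_{n-1})|}{s_n}\Big)\to0.$$
Split the large integers into consecutive blocks $I_k=[n_k,n_{k+1})$, each as short as possible subject to $b_k:=\sum_{I_k}s_n\ge\varepsilon_{n_k}^{-1/2}$. Then $b_k\to\infty$ and $\varepsilon_{n_k}b_k\to0$. Consequently
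$$A_k:=\sum_{I_k}\alpha_n\to0,\qquad\frac{\alpha_n}{A_k}=(1+o(1))\frac{s_n}{b_k}\quad\text{uniformly for }n\in I_k.\tag{3.14}$$

Let $\bar u_k=b_k^{-1}\sum_{I_k}s_nu_{n+1}$. Summing (3.13) shows that $\sum_{I_k}Y_n$ is bounded. By convexity of $d(\cdot,\Omega)^2$, (C2) and (3.11),
$$d(\bar u_k,\Omega)^2\le K'b_k^{-1}\sum_{I_k}s_nY_n\to0.$$
For $p\in\Omega$ we have $\langle\Phi_nu_{n+1},u_{n+1}-p\rangle\ge\langle\Phi p,u_{n+1}-p\rangle-K't_n$. Summing (3.12) over $I_k$ and dividing by $b_k$ gives $\limsup_k\langle\Phi p,\bar u_k-p\rangle\le0$. By Minty's lemma, every weak cluster point of $\{\bar u_k\}$ lies in $\Xi$. Hence
$$\liminf_k\langle\Psi x^*,\bar u_k-x^*\rangle\ge0.\tag{3.15}$$

**Step 4. $x_n\to x^*$.** Iterate (3.13) over $I_k$. The product of the factors $(1+\bar\eta\alpha_n)^{-1}$ is $1-\bar\eta A_k+o(A_k)$, and all partial products are $1+o(1)$. By (3.14),
$$E_{n_{k+1}}\le(1-\bar\eta A_k)E_{n_k}+A_k\big(-2\langle\Psi x^*,\bar u_k-x^*\rangle+o(1)\big).$$
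Since $\sum A_k=\infty$, Lemma 2.3 and (3.15) give $E_{n_k}\to0$. For $n\in I_k$ we have $E_n\le E_{n_k}+K'A_k$, so $E_n\to0$. Finally, $\|x_n-u_n\|^2\le2\bar D_{n-1}\le K'U_n\to0$. ∎

We now show that the three thresholds cannot be raised.

**Theorem 3.2.** *Let $L,\lambda,\omega>0$ satisfy one of the following conditions:*

- (N1) $1<R\le\infty$, $\;1+1/R<\omega<2$ *and* $h>h_R(\omega)$;
- (N2) $\omega>8/(4+h)$;
- (N3) $h\ge2$ *and* $\omega>8/(4+h^2)$;
- (N4) $h>4$.

*Then there are data satisfying the standing assumptions and (3.1), with $\dim H\le3$, $C$ a polytope and $\Omega=\Xi=\{0\}$, and there is a positive sequence with $r_{n+2}=r_n$, having the following property. For all $x_0$ in a nonempty open set and all $\{s_n\},\{t_n\}\subset[0,1]$, the sequence (1.2) is bounded and stays at a positive distance from $0$.*

*In case* (N1), *$N=1$ and $1/R\le r_{n+1}/r_n\le R$. In cases* (N2) *and* (N3), *$N=2$ and $r_n\equiv1$. In case* (N4), *$N=1$ and $r_n\equiv1$.*

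The interval for $\omega$ in (N1) contains that in (P1), since we showed above that $q>\theta$ there.

*Proof.* **Step 1. A tetrahedron.** Fix numbers $\xi_1>0>\xi_2$ and $\zeta_1,\zeta_2$. For small $\varepsilon>0$ and $i=1,2$ put
$$y_i=(\varepsilon\xi_i,\ 1+\varepsilon^2\zeta_i,\ \varepsilon^3),\qquad\mathbf n_i=(1,\ -\varepsilon\xi_i/2,\ 0),$$
$$C=\mathrm{conv}\{0,(0,2,0),y_1,y_2\},\qquad Z=\{x\in\mathbf R^3:\langle x,\mathbf n_1\rangle\le0\le\langle x,\mathbf n_2\rangle\}.$$
With $M>0$ to be chosen, define
$$\lambda f(x)=\tfrac h2\,d(x,Z)^2+\langle(0,\varepsilon^3,M),x\rangle.$$
Then $f$ is convex and $\nabla f$ is $L$-Lipschitzian.

Since $\langle y_i,\mathbf n_i\rangle=\varepsilon\xi_i/2+O(\varepsilon^3)$, the point $y_i$ violates the $i$-th constraint of $Z$. Its projection onto the plane $\mathbf n_i^\perp$ has positive second coordinate, so it lies in $Z$ and equals $P_Zy_i$. The second coordinate of $\lambda\nabla f(y_i)$ is therefore $-h\varepsilon^2\xi_i^2/4+O(\varepsilon^3)$.

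Let $\hat y_i$ be the projection of $y_i-\lambda\nabla f(y_i)$ onto the second coordinate axis. It does not depend on $M$, and it lies on the edge from $0$ to $(0,2,0)$. The vector $y_i-\lambda\nabla f(y_i)-\hat y_i$ is orthogonal to this edge. Its third coordinate is $\varepsilon^3-M$, and its other coordinates do not depend on $M$. Once $\varepsilon$ is fixed, we take $M$ so large that its inner products with $y_1-\hat y_i$ and $y_2-\hat y_i$ are negative. Then $P_C(y_i-\lambda\nabla f(y_i))=\hat y_i$, and
$$Ty_i=\Big(-q\varepsilon\xi_i,\ 1+\varepsilon^2\big(\zeta_i+\tfrac{\omega h}4\xi_i^2\big),\ 0\Big)+O(\varepsilon^3),\tag{3.16}$$
with an error term independent of $M$.

For $\{i,j\}=\{1,2\}$ put $d_i=Ty_j-y_i$. By (3.16),
$$\langle d_i,y_i\rangle=\varepsilon^2\Big[\zeta_j-\zeta_i+\tfrac{\omega h}4\xi_j^2-\xi_i(\xi_i+q\xi_j)\Big]+O(\varepsilon^3).$$
The two brackets add up to
$$\Sigma=\tfrac{\omega h}4(\xi_1^2+\xi_2^2)-\xi_1(\xi_1+q\xi_2)-\xi_2(\xi_2+q\xi_1).$$
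Choose $\zeta_1-\zeta_2$ so that the brackets are equal. If $\Sigma>0$, then for small $\varepsilon$,
$$\langle d_1,y_1\rangle>0,\qquad\langle d_2,y_2\rangle>0.\tag{3.17}$$

**Step 2. The case (N1).** By continuity, there are $1/R<\theta_1<\theta_2<q$ with $h>h_{1/\theta_2}(\omega)$. Take $\xi_1=1-q\theta_2$ and $\xi_2=\theta_2-q$. Then $\xi_1+q\xi_2=1-q^2$ and $\xi_2+q\xi_1=\theta_2(1-q^2)$. With $\sigma_2=2\theta_2/(1+\theta_2^2)$, formula (1.3) gives
$$\Sigma=(1+\theta_2^2)\Big[\tfrac{\omega h}4(1-2\sigma_2q+q^2)-(1-q^2)(1-\sigma_2q)\Big]>0.$$
So (3.17) holds. Moreover, for small $\varepsilon$,
$$\Big\langle d_1-\frac{d_2}{\theta_1},\,y_1-y_2\Big\rangle=\varepsilon^2(1-q^2)\Big(\frac{\theta_2}{\theta_1}-1\Big)(\xi_1-\xi_2)+O(\varepsilon^3)>0.$$
Apply Lemma 2.4 to the pairs $(y_1,d_1)$ and $(y_2,d_2/\theta_1)$ to obtain one equilibrium problem. Take $r_n=1$ for even $n$ and $r_n=\theta_1$ for odd $n$.

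**Step 3. The cases (N2) and (N4).** Take $\xi_1=1$ and $\xi_2=-1$. In case (N2), $\Sigma=2(\omega(1+h/4)-2)>0$. Apply Lemma 2.4 separately to $(y_1,d_1)$ and to $(y_2,d_2)$, obtaining two equilibrium problems. In case (N4), (3.16) gives
$$\langle Ty_1-y_1,y_1\rangle=\varepsilon^2\omega(h/4-1)+O(\varepsilon^3)>0,$$
and we apply Lemma 2.4 to the single pair $(y_1,Ty_1-y_1)$.

**Step 4. The case (N3).** Here we work in $\mathbf R^2$. With $\beta=h/2\ge1$, let
$$C=\{(a,b):|a|\le\beta\varepsilon b,\ b\le2\},\qquad\lambda f(a,b)=\beta a^2+\varepsilon^3b.$$
The points $y_1=(\varepsilon,1)$ and $y_2=(-\varepsilon,1)$ lie in $C$, and $y_1-\lambda\nabla f(y_1)$ is within $\varepsilon^3$ of $((1-2\beta)\varepsilon,1)$. The projection of the latter point onto $C$ is its projection onto the line $a=-\beta\varepsilon b$. Hence
$$P_C(y_1-\lambda\nabla f(y_1))=\big(-\beta\varepsilon,\ 1+\beta(\beta-1)\varepsilon^2\big)+O(\varepsilon^3).$$
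Put $d_i=Ty_j-y_i$ as before. By symmetry, for $i=1,2$ and small $\varepsilon$,
$$\langle d_i,y_i\rangle=\varepsilon^2\big(\omega(1+\beta^2)-2\big)+O(\varepsilon^3)>0.$$
We obtain two equilibrium problems as in case (N2).

**Step 5. The error bound and the iterates.** In each construction, $\nabla f(0)$ has a positive inner product with every nonzero vertex of $C$. Thus $\Gamma=\{0\}$, and $\Omega=\Xi=\{0\}$. For the same reason, $P_C(x-\frac2L\nabla f(x))=0$ for $x$ near $0$, so the left side of (3.1) equals $\|x\|$ there. It is continuous and positive on the rest of the compact set $C$. This proves (3.1).

Take $F=I$, $S=V=0$ and $\gamma=\mu\in(0,1)$. Then (1.2) reads $x_{n+1}=(1-s_n\mu)Tu_n$. In cases (N1)–(N3), Lemma 2.4 shows that the resolvent used at even indices equals $y_1$ near $Ty_2$, and the one used at odd indices equals $y_2$ near $Ty_1$. If $\mu$ is small and $x_0$ is near $Ty_2$, induction shows that $\{u_n\}$ is exactly $y_1,y_2,y_1,\dots$. In case (N4), starting near $Ty_1$ gives $u_n\equiv y_1$. In all cases $\{x_n\}$ is bounded, and $\|x_n\|\ge\|u_n\|\ge\min_i\|y_i\|>0$. ∎

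Taking $R=\infty$ gives the answer for a single equilibrium problem when no regularity is asked of $\{r_n\}$.

**Corollary 3.1.** *Let $N=1$ and $1.7\le\omega<2$. If*
$$\lambda L<\frac{4(2-\omega)}{1+(\omega-1)^2},$$
*then (1.2) converges strongly to the solution of (1.1) whenever $\Xi\ne\emptyset$, $\inf r_n>0$, and* (C1), (C2) *hold. If the opposite strict inequality holds, this assertion is false, even in $\mathbf R^3$ with $r_n$ alternating between two values.*

**Remark 3.1.** For $\omega=1.9$, the bounds on $\lambda L$ are as follows. The last three are sharp.

| Setting | Bound on $\lambda L$ |
|---|---|
| Averaged mapping theory | $1/5=0.200$ |
| Finite families of equilibrium problems | $4/19\approx0.211$ |
| One problem, $R=\infty$ | $40/181\approx0.221$ |
| One problem, $R=3$ | $92/365\approx0.252$ |

For $\lambda=1/L$, the decomposition in [1] corresponds to $\omega=4/3$, and averagedness allows $\omega<3/2$. The sharp bound for finite families is $8/5$.

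**Remark 3.2.** By (3.16),
$$\|Ty_1\|^2-\|y_1\|^2=\varepsilon^2\xi_1^2\,\omega\,(\omega-2+h/2)+O(\varepsilon^3).$$
So when $h>2(2-\omega)$, the mapping $T$ need not even be quasi-nonexpansive on $C$. Convergence theorems for quasi-nonexpansive mappings therefore do not yield Theorem 3.1.

## 4. Concluding Remarks

We have located the limits of the step size and the relaxation factor in the scheme of Ceng and Wen [1] on three parameter ranges. On these ranges, boundedness of the iterates is a conclusion, and their condition $s_n^{1/2}/t_n\to0$ is weakened to $s_n/t_n\to0$. Their slow variation condition on $r_n$ can be dropped, and formula (1.3) measures the resulting loss in step size. Their own parameters vary with $n$ and tend to the boundary point $(h,\omega)=(2,1)$, so Theorem 3.1 does not contain their theorem.

The bound $\omega<2-h/2$ comes from the composition rule of Ogura and Yamada [4], applied to forward-backward splitting by Combettes and Yamada [5]. It extends to $h<4$ (see Giselsson [6] and Bartz, Dao and Phan [7]), and Huang, Ryu and Yin [8] showed that the composition rule is tight.

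The closest results we know beyond this bound are the following. Condat, Kitahara, Contreras and Hirabayashi [12] allow $\omega<2$ and $h\le1$ for quadratic $f$, with no resolvent between successive relaxed steps. Cegielski, Reich and Zalas [13] study the regularity of products of relaxed cutters with a parameter beyond two. Nilsson, Åkerman and Giselsson [14] use a Lyapunov function to obtain a sharp region for Douglas–Rachford splitting outside averaged mapping theory.

Building an energy from weighted quadratic inequalities is a known technique [15], as is disproving convergence by a cycle [16]. The new ingredients here are the alternative (3.7), a single energy valid in both of its cases, and cycles that match the resulting bounds.

We have not decided the cases of equality in the thresholds, nor the ranges $4-2\sqrt2<h<2$ and $h=4$ for finite families. For a single problem outside the interval in (P1), Theorems 3.1 and 3.2 give only bounds.
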